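# Asymptotically Optimal Word Lengths for MTDC Controllers Whose Messages Settle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-terminal high-voltage direct current (MTDC) grids use communication to regulate a weighted average voltage and to minimize the cost of the injected currents. In this paper the length of the words that must be exchanged is determined to leading order. The grid is resistive, the loads are unknown constants, and each bus measures only its own voltage. The controller is arbitrary, except that it must have a steady state with constant messages for each load, and every such steady state must meet both objectives within $\varepsilon$. For every strongly connected communication network, the attainable word lengths, divided by $\log(1/\varepsilon)$, are shown to form in the limit the sum of a spanning tree polytope and a cut-covering polyhedron. The bound is attained by a globally convergent controller that uses the grid model and synchronous sampling. Stable linear controllers fall short of it. If each bus sends one signal with relative error $\beta$, and no signal reaches all buses, their optimal error is of order $\beta^{1/2}$, whereas nonlinear controllers reach an exponent above $2/3$.

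## I. Introduction

The terminals of an MTDC grid may be hundreds of kilometres apart, yet they must solve two global problems. They must keep the voltages near nominal, and they must divide the load at minimal cost. Voltage droop control leaves static errors, which motivates communication between the terminals.

The controller of [2] removes these errors with one communicated variable per bus, but assigns voltage regulation to a single leader. Andreasson, Dimarogonas, Sandberg and Johansson [1], [3] removed the leader by adding a second consensus filter. When their closed loop is stable, the communicated signals converge and both objectives are met from every initial state. Later designs for DC microgrids use either one variable and a special initialization [4], or two variables [5], [6]. A similar trade-off has been observed among dynamic average consensus estimators [7]. These works analyze particular controllers. We ask how far the communication in [1] can be reduced by *any* controller whose messages settle and which needs no initialization.

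Related questions have been studied in other fields. Real message variables in equilibrium are counted in [9], [10], and bits in the stationary registers of self-stabilizing algorithms are counted in [11]. Quantized consensus can work with very short words [8], but it uses initialized encoders and time-varying symbols. The results closest to ours concern checking that all nodes of a network hold the same number. Alon, Efremenko and Sudakov [12] showed that nonlinear codes do this with about $n/2$ numbers on a Hamiltonian graph with $n$ nodes. A construction of Vrana and Christandl [13] attains the cut bound on every hypergraph.

An MTDC controller must certify two facts at once: that the marginal costs agree, and that the weighted voltage errors sum to zero. The same bits might conceivably serve both purposes, and the grid itself might carry part of the information. Our main result is that, to leading order, neither saving is possible on any strongly connected network. We also construct a controller that matches this bound. For example, with point-to-point signals on a Hamiltonian graph, the optimal total word length is
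$$\left(\tfrac32 n-1+o(1)\right)\log(1/\varepsilon).$$
Counting the information across each cut gives only the coefficient $n$, while collecting the voltages and distributing a price along trees costs $2n-2$.

Section II fixes the notation and Section III states the problem. Section IV contains the lower bound, the matching controller and the limit for linear controllers. Section V evaluates the results on examples, including the four-terminal system of [1]. Section VI concludes.

## II. Notation

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge3$, and let $1_n$ be the vector of ones. For a vector $a$ and an index set $S$, write $a(S)=\sum_{i\in S}a_i$, and let $a_S$ be the corresponding subvector. The maximum norm and its induced matrix norm are denoted by $\|\cdot\|$, and the Euclidean norm by $\|\cdot\|_2$. Logarithms and the entropy $H$ are in base 2. A *cut* is a nonempty proper subset of $\mathcal V$.

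The letter $c$ denotes positive constants that may change from line to line. They may depend on the grid, the objectives and the communication network, but not on the controller or the accuracy.

## III. Model and Problem Setup

We use the model of [1], written in the deviations $v=V-V^{\rm nom}$:
$$C\dot v=-\mathcal L_Rv+d+u. \tag{1}$$
Here $C$ is the positive diagonal matrix of capacitances, $\mathcal L_R$ is the conductance Laplacian of a connected grid, and $u$ is the controlled current. The load $d=I^{\rm inj}-\mathcal L_RV^{\rm nom}$ is constant and unknown. It is *admissible* if $\|d\|\le1$.

Fix positive voltage weights $w_i$, called $K_i^V$ in [1], and positive cost coefficients $f_i$. Let $W=\operatorname{diag}(w)$, $F=\operatorname{diag}(f)$ and $p=F^{-1}1_n$.

**Objective 1.** In steady state, $w^Tv=0$.

**Objective 2.** In steady state, $u$ minimizes $\frac12u^TFu$ subject to current balance. Equivalently, all marginal costs $f_iu_i$ are equal.

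We measure the violation of the objectives by
$$E(v,u)=\max\Big\{|w^Tv|,\ \max_{i,j}|f_iu_i-f_ju_j|\Big\}.$$

Every load can be written uniquely as
$$d(a,\lambda)=\mathcal L_RW^{-1}a-\lambda p,\qquad 1_n^Ta=0,\quad\lambda\in\mathbb R.$$
Indeed, if this expression vanishes, then summing its entries gives $\lambda=0$. Then $W^{-1}a$ is a multiple of $1_n$, and so $a=0$.

The ideal steady state for this load is $v=W^{-1}a$, $u=\lambda p$, and we call $\lambda$ the *price*. The same argument shows that $E$ is a norm on $\{(v,u):\mathcal L_Rv=u\}$. Hence there is $c_0\ge1$ such that $\mathcal L_Rv=d(a,\lambda)+u$ implies
$$\sum_i|w_iv_i-a_i|\le c_0E(v,u),\qquad\max_i|f_iu_i-\lambda|\le c_0E(v,u). \tag{2}$$

The communication network is a set $\mathcal M$ of $m$ *signals*. Signal $e$ has one sender and one or more other buses as receivers, which together form the set $\mathcal H_e$. This covers both point-to-point communication and the broadcasts to neighbours used in [1]. Each sender–receiver pair of a signal is a directed *link*. We assume throughout that the links form a strongly connected graph. For a cut $S$, let $\delta(S)$ be the set of signals $e$ for which $\mathcal H_e$ meets both $S$ and its complement.

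Signal $e$ carries a word $x_e$ of $b_e$ bits. The controller at bus $i$ is a time-invariant system, in continuous time or with synchronous sampling. Its inputs are $v_i$ and the received words. Its outputs are $u_i$ and the sent words. Its state space and dynamics are unrestricted, and its design may use all data except $d$.

A triple $(v,u,x)$ is an *equilibrium for the load $d$* if $\mathcal L_Rv=d+u$ and each local controller has an initial state from which the given constant inputs produce the given constant outputs.

**Definition 1.** A controller is *$\varepsilon$-accurate* if every admissible load has an equilibrium, and every equilibrium for an admissible load satisfies $E(v,u)\le\varepsilon$. It is *globally convergent* if $(v,u,x)$ converges to an equilibrium for every admissible load and every initial state.

**Remark 1.** An equilibrium is a closed-loop trajectory. Any controller that reaches accuracy $\varepsilon$ from all initial states must therefore be accurate at all equilibria. The existence of equilibria with constant words is a real restriction, since a controller whose words change forever can send long numbers serially. Our model allows this during transients only.

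## IV. MTDC Control with Limited Communication

Consider a spanning tree made of links, with directions ignored. Its *usage vector* in $\mathbb R^m$ records how many of its links belong to each signal. Let $\mathcal P_{\rm tree}$ be the convex hull of all usage vectors, and define
$$\mathcal P_{\rm cut}=\{q\ge0:\ q(\delta(S))\ge1\text{ for every cut }S\},$$
$$\mathcal R=\{t+q:\ t\in\mathcal P_{\rm tree},\ q\in\mathcal P_{\rm cut}\}.$$
The set $\mathcal R$ is closed under increasing any coordinate.

### A. Lower bound

**Theorem 1.** *There is a constant $c$ such that, for all sufficiently small $\varepsilon$, the word lengths $b=(b_e)$ of every $\varepsilon$-accurate controller satisfy*
$$\frac{b}{\log(1/\varepsilon)-c}\in\mathcal R.$$

We use two results of Edmonds [14]. Let $g$ and $h$ be nondecreasing submodular functions on the subsets of $\mathcal M$ that vanish on the empty set. The polymatroid intersection theorem states that
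$$\max\{t(\mathcal M):t\ge0,\ t(J)\le\min(h(J),g(J))\ \forall J\}=\min_J\big(h(J)+g(\mathcal M\setminus J)\big). \tag{3}$$
Moreover, the base polytope $\{t\ge0:t(J)\le g(J)\ \forall J,\ t(\mathcal M)=g(\mathcal M)\}$ is the convex hull of the greedy vectors. These are given by $t_{e_j}=g(\{e_1,\dots,e_j\})-g(\{e_1,\dots,e_{j-1}\})$ for the orderings $e_1,\dots,e_m$ of $\mathcal M$.

*Proof of Theorem 1.* We first show that the words crossing a cut reveal two numbers, by the cut-and-paste argument familiar from [9]–[12].

Let $(v,u,x)$ and $(v',u',x')$ be equilibria for $d(a,\lambda)$ and $d(a',\lambda')$, where all entries of $a,\lambda,a',\lambda'$ are at most $\rho$ in modulus. Suppose that $x_{\delta(S)}=x'_{\delta(S)}$. Use the first equilibrium at the buses in $S$ and the second at the other buses. Every local controller sees unchanged inputs. We thus obtain an equilibrium $(v'',u'',x'')$ for the load $\mathcal L_Rv''-u''$.

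By (2), we can fix $\rho>0$ so that all three loads are admissible whenever $\varepsilon$ is small. Then $E(v'',u'')\le\varepsilon$. Using (2) and $a'(\mathcal V\setminus S)=-a'(S)$, we obtain
$$|\lambda-\lambda'|\le3c_0\varepsilon,\qquad|a(S)-a'(S)|\le3c_0\varepsilon. \tag{4}$$

Next we choose the load at random. Put
$$\Delta=4c_0\varepsilon,\qquad K=\lfloor\rho/(n\Delta)\rfloor,\qquad k=\log K\ge\log(1/\varepsilon)-c.$$
Let $\lambda,a_1,\dots,a_{n-1}$ be independent and uniform on $\{\Delta,2\Delta,\dots,K\Delta\}$, and let $a_n=-\sum_{i<n}a_i$. Fix one equilibrium for each of these loads, so that $x$ becomes a random vector. By (4), $x_{\delta(S)}$ determines both $\lambda$ and $a(S)$.

For $J\subseteq\mathcal M$, let $\nu(J)$ be the number of connected components of the undirected graph on $\mathcal V$ formed by the links of the signals in $J$. Define
$$h(J)=H(x_J\mid\lambda),\qquad g(J)=k\,(n-\nu(J)).$$
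Both functions are nondecreasing, submodular and zero on the empty set.

Fix $J$, and let $S_1,\dots,S_r$ be the components formed by $\mathcal M\setminus J$, with bus $n$ in $S_r$. For $j<r$ we have $\delta(S_j)\subseteq J$, so $x_J$ determines $a(S_1),\dots,a(S_{r-1})$. These variables and $\lambda$ are mutually independent, and each has entropy at least $k$. Therefore
$$h(J)+g(\mathcal M\setminus J)\ge(r-1)k+(n-r)k=g(\mathcal M).$$
By (3), the base polytope of $g$ contains a vector $t$ with $t(J)\le h(J)$ for all $J$.

Each greedy vector of $g/k$ is a usage vector. To see this, scan the links signal by signal and keep each link that closes no cycle. Hence $t/k\in\mathcal P_{\rm tree}$.

It remains to examine $b-t$. It is nonnegative, because $t_e\le h(\{e\})\le b_e$. Since $x_{\delta(S)}$ determines $\lambda$, every cut satisfies
$$b(\delta(S))\ge H(x_{\delta(S)})=k+h(\delta(S))\ge k+t(\delta(S)).$$
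Thus $(b-t)/k\in\mathcal P_{\rm cut}$, and $b/k\in\mathcal R$. The claim follows because $k\ge\log(1/\varepsilon)-c$. ∎

### B. A matching controller

Theorem 1 uses only the equilibria of the controller. The next theorem shows that global convergence costs nothing more to leading order.

**Theorem 2.** *Fix $r\in\mathcal R$, $\zeta>0$ and a sampling period. For all sufficiently small $\varepsilon$ there is an $\varepsilon$-accurate, globally convergent controller with*
$$b_e\le(r_e+\zeta)\log(1/\varepsilon),\qquad e\in\mathcal M.$$
*It consists of droop controllers whose set-points are chosen by synchronously sampled finite-state machines. Its design uses the grid model.*

**Remark 2.** The region $\mathcal R$ does not depend on the resistances, capacitances, costs or voltage weights. For point-to-point signals it does not depend on the directions either, as long as the network is strongly connected.

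The controller uses two codes. The first certifies that all buses hold the same price. It is essentially the construction of [13], with a Behrend-type pigeonhole step as in [12]. We include a proof of the form that we need.

**Lemma 1.** *Let $q\in\mathcal P_{\rm cut}$ and $\zeta>0$. For all large $K$ there are maps $\pi_e$ on $\{-K,\dots,K\}$, with $\pi_e$ taking at most $K^{q_e+\zeta}$ values, that have the following property. If $\pi_e(\theta_i)=\pi_e(\theta_j)$ for all $e$ and all $i,j\in\mathcal H_e$, then $\theta_1=\dots=\theta_n$.*

*Proof.* Choose an integer $N>2n$ with $\lceil Nq_e\rceil/(N-2n)<q_e+\zeta$ for all $e$. Constants in this proof may depend on $N$ and $q$. Give signal $e$ a total of $\lceil Nq_e\rceil$ *slots*, each seen by the buses in $\mathcal H_e$. Let $N'$ be the number of slots. Every cut is crossed by at least $N$ slots, and in particular every bus sees at least $N$ slots.

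Call two slots adjacent if some bus sees both. This graph stays connected when fewer than $N$ slots are deleted. Otherwise the buses that see one of its components would form a cut crossed by no remaining slot.

Lovász, Saks and Schrijver [15] proved that the vertices of an $N$-connected graph on $N'$ vertices can be assigned vectors $g_s\in\mathbb R^{N'-N}$ such that distinct nonadjacent vertices get orthogonal vectors, and any $N'-N$ of the vectors are linearly independent. Take such vectors for the slots, with $g_s=0$ if $N'=N$.

For $z\in\{1,\dots,Q\}^{N'}$, put $\Phi(z)=\sum_sz_sg_s$. By linear independence, we can scale the vectors, independently of $Q$, so that
$$\|\Phi(z)-\Phi(z')\|_2\ge3\quad\text{if $z\ne z'$ agree in at least $N$ slots.} \tag{5}$$

The range of $\Phi$ is covered by $O(Q^{N'-N})$ unit balls. One of them, with centre $y=O(Q)$, therefore contains $\Phi(z)$ for $\Omega(Q^N)$ vectors $z$. By orthogonality, we can write
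$$\|\Phi(z)-y\|_2^2=\sum_{i=1}^n\psi_i(z),$$
where $\psi_i=O(Q^2)$ depends only on the slots seen by bus $i$. Among the vectors just found, the pigeonhole principle gives a set $Z$ of size $\Omega(Q^{N-2n})$ on which each $\psi_i$ varies by at most $1/n$.

Suppose that bus $i$ holds $z^i\in Z$, and that in each slot all buses seeing it hold the same value. These values define a vector $z$, and
$$\|\Phi(z)-y\|_2^2=\sum_i\psi_i(z^i)\le\sum_i\psi_i(z^1)+1\le2.$$
Hence $\|\Phi(z)-\Phi(z^i)\|_2\le\sqrt2+1<3$. By (5), $z^i=z$ for every $i$.

Finally, take $Q=O(K^{1/(N-2n)})$ so large that $|Z|\ge2K+1$. Embed $\{-K,\dots,K\}$ in $Z$, and let $\pi_e$ read the slots of $e$. The choice of $N$ gives the bound on the number of values. ∎

The second code certifies that a sum vanishes. Let $\mathcal B$ be the bus–link incidence matrix, and let $\mathcal A_K=\{a\in\mathbb Z^n:1_n^Ta=0,\ \|a\|\le K\}$.

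**Lemma 2.** *Let $t\in\mathcal P_{\rm tree}$ and $\zeta>0$. For all large $K$, one can assign to each $a\in\mathcal A_K$ a link flow $\phi(a)$ with $\mathcal B\phi(a)=a$, such that its restriction $\phi_e(a)$ to the links of signal $e$ takes at most $K^{t_e+\zeta}$ values.*

*Proof.* Choose spanning trees $\mathcal T_0,\dots,\mathcal T_{N-1}$, with repetitions allowed, whose average usage of each signal $e$ is at most $t_e+\zeta/2$. Put $Q=\lfloor K^{1/N}\rfloor+1$. For $i<n$, write $a_i=\sum_{j=0}^{N-1}Q^ja_i^{(j)}$ with integers $|a_i^{(j)}|<Q$, and set $a_n^{(j)}=-\sum_{i<n}a_i^{(j)}$.

The flow $\phi^{(j)}$ on $\mathcal T_j$ with $\mathcal B\phi^{(j)}=a^{(j)}$ has integer entries of modulus below $nQ$. Take $\phi(a)=\sum_jQ^j\phi^{(j)}$. Then $\phi_e(a)$ takes at most $(2nQ)^{N(t_e+\zeta/2)}=O(K^{t_e+\zeta/2})$ values. ∎

*Proof of Theorem 2.* We combine the codes with local checking and a global reset, a standard method in self-stabilization [16].

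*Set-points.* Let $\eta=\varepsilon/(1_n^Tw+2\max_if_i)$. A *label* is a pair $(a,\theta)\in\mathcal A_K\times\{-K,\dots,K\}$, and its load is $d(\Delta a,\Delta\theta)$. Choose $\Delta$ proportional to $\eta$ and $K=\Theta(1/\eta)$ so that every admissible load is within $\eta/4$ of the load of some label. Write $r=t+q$ with $t\in\mathcal P_{\rm tree}$ and $q\in\mathcal P_{\rm cut}$, and apply both lemmas with $\zeta/3$.

Bus $i$ stores a label $(a^i,\theta_i)$ and applies
$$u_i=\Delta\theta_i/f_i-(v_i-\hat v_i),\qquad\hat v_i=\Delta a^i_i/w_i.$$
With $A=\mathcal L_R+I_n$, the voltages obey
$$C\dot v=-Av+d+\Delta F^{-1}[\theta_1,\dots,\theta_n]^T+\hat v. \tag{6}$$
This system is exponentially stable. Its input is bounded independently of $\varepsilon$, since $K\Delta=O(1)$. Hence every trajectory eventually satisfies $\|v\|\le\bar v$, for a constant $\bar v$ independent of $\varepsilon$. Also $\|A^{-1}\|=1$, because $A^{-1}$ is entrywise nonnegative and $A1_n=1_n$.

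*Words and tests.* Each bus also stores a counter $\tau_i\in\{0,\dots,T\}$, a data bit and a finite work memory. The value $T=O(\log(1/\varepsilon))$ is fixed below. On each of its signals $e$, bus $i$ sends its counter, its data bit and the pair $(\phi_e(a^i),\pi_e(\theta_i))$. For small $\varepsilon$ these words have the required lengths.

Bus $j$ *passes its test* if $|v_j-\hat v_j|\le\eta$ and the pair received on each incoming signal $e$ equals $(\phi_e(a^j),\pi_e(\theta_j))$.

Suppose that all buses pass. By Lemma 1, all $\theta_i$ are equal. The transmitted flows form one link flow $\phi$ with $(\mathcal B\phi)_i=a^i_i$, so $w^T\hat v=\Delta1_n^T\mathcal B\phi=0$. The choice of $\eta$ now gives
$$E(v,u)\le\varepsilon\quad\text{whenever all buses pass.} \tag{7}$$

*Counters.* At each sampling instant, let $\mu_i$ be the minimum of $\tau_i$ and the counters received by bus $i$. The update is as follows.

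- If $\mu_i<T$, the bus sets $\tau_i=\mu_i+1$. If also $\mu_i\ge2n$, it executes step $\mu_i$ of the program below.
- If $\mu_i=T$ and the bus passes its test, its state is unchanged.
- If $\mu_i=T$ and the bus fails its test, it sets $\tau_i=0$. We call this a *reset*.

*Program.* The following fixed schedule occupies steps $2n,\dots,T-1$, which defines $T$. The stated estimates hold when all buses run it simultaneously and $\|v\|\le\bar v$.

1. Set the label to zero and clear the work memory. Wait long enough to guarantee $\|v-A^{-1}d\|\le\eta/(16\|A\|)$.
2. Sample $v_i$ and quantize it in $[-\bar v,\bar v]$ with error at most $\eta/(16\|A\|)$. Distribute all samples, one bit at a time. For each bit, its owner copies it to its data bit and the other buses set theirs to zero. For $n-1$ steps, every bus then takes the maximum of its own and the received data bits, and it stores the result.
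3. All buses now hold the same vector $\tilde v$, with $\|A\tilde v-d\|\le\eta/8$. Using a common tie-breaking rule, each adopts the label whose load $\hat d$ is nearest to $A\tilde v$. Then $\|\hat d-d\|\le\eta/2$.
4. By (6), $v$ now tends to $\hat v+A^{-1}(d-\hat d)$, which is within $\eta/2$ of $\hat v$. Wait long enough to guarantee that $v$ stays within $\eta/2$ of this limit.

Each part takes $O(\log(1/\varepsilon))$ steps. After a simultaneous run with $\|v\|\le\bar v$, all buses pass their tests forever.

*Convergence.* Suppose that a reset occurs after the bound $\|v\|\le\bar v$ has taken effect. By induction, $j\le T$ steps later every bus within directed distance $j$ of the resetting bus has a counter of at most $j$. After $n-1$ steps this applies to all buses.

No reset is possible in the next $n-1$ steps, and the minimum rule then makes all counters equal, with a value of at most $2n-2$. The buses therefore run the program simultaneously, and no further reset occurs. Thus every trajectory contains only finitely many resets.

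Once the resets have ended, the smallest counter increases at each step until all counters equal $T$. From then on the labels and words are constant, and all tests are passed. By (6), $(v,u)$ converges. The limit also passes the tests, so it is an equilibrium, and it satisfies (7).

This proves global convergence and the existence of equilibria. Every equilibrium is itself a trajectory, so every equilibrium for an admissible load has $E\le\varepsilon$. ∎

**Corollary 1.** *The least total word length of an $\varepsilon$-accurate controller is*
$$\Big(n-1+\min_{q\in\mathcal P_{\rm cut}}q(\mathcal M)+o(1)\Big)\log(1/\varepsilon).$$
*If all words have $\ell$ bits, the best attainable accuracy is $2^{-(\alpha+o(1))\ell}$ as $\ell\to\infty$, where*
$$\frac1\alpha=\min\{s:s1_m\in\mathcal R\}\le\frac32-\frac1n.$$
*Both statements remain true if global convergence is required.*

*Proof.* Every usage vector sums to $n-1$, so all claims except the last inequality follow from Theorems 1 and 2.

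By strong connectivity, each cut is crossed by a signal sent from each side. Hence $\frac121_m\in\mathcal P_{\rm cut}$. For each bus, take a spanning tree directed towards that bus. It uses each signal at most once, and uses no signal sent by the root. The average of these $n$ usage vectors has entries of at most $1-1/n$. ∎

### C. Linear controllers

To compare with linear designs, let the signals be real and the local controllers finite-dimensional, linear and time-invariant. We require the closed loop to be well posed and asymptotically stable.

The *full scale* of a signal is its largest modulus over the error-free equilibria for admissible loads. Each link now adds an unknown constant error of at most $\beta$ times the full scale of its signal. Let $\varepsilon_{\rm lin}(\beta)$ be the infimum, over these controllers, of the worst equilibrium value of $E$ over admissible loads and link errors.

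**Theorem 3.** *Suppose that the links of no $m-n+1$ signals connect all buses, with directions ignored. Then $\varepsilon_{\rm lin}(\beta)=\Theta(\sqrt\beta)$ as $\beta\to0$.*

**Remark 3.** The hypothesis holds if each bus sends one signal and no signal reaches all other buses. It also holds if the network consists of at most $2n-3$ point-to-point signals. A signal with relative error $\beta$ can carry $\log(1/\beta)-O(1)$ bits without error if the receivers round. By Corollary 1, nonlinear controllers therefore attain accuracy $\beta^{\alpha+o(1)}$ over the same links, with $\alpha>2/3$.

*Proof of Theorem 3.* The lower bound is a quantitative form of the substitution method of algebraic complexity [17]. Consider a controller with worst-case error $\varepsilon$. We may assume that $\varepsilon$ is below a small constant, since otherwise there is nothing to prove. Rescale all nonzero full scales to one.

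Let $X(a,\lambda)$ be the vector of signals at the error-free equilibrium for $d(a,\lambda)$. It is linear in $(a,\lambda)$. By the scaling and (2), $X$, $v$ and $u$ are bounded by $c\|(a,\lambda)\|$.

Keep this equilibrium on a cut $S$, and set all variables at the other buses to zero. The result is an equilibrium for a load of norm at most $c\|(a,\lambda)\|$. Its link errors occur only on signals $e\in\delta(S)$, and have modulus at most $|X_e(a,\lambda)|$. Homogeneity and (2) give
$$\max\{|a(S)|,|\lambda|\}\le c\varepsilon\|(a,\lambda)\|+\frac\varepsilon\beta\|X_{\delta(S)}(a,\lambda)\|. \tag{8}$$

Taking $\lambda=0$ and singletons $S$ yields $\|a\|\le(2\varepsilon/\beta)\|X(a,0)\|$. Thus $a\mapsto X(a,0)$ has rank $n-1$. In a matrix of this map, choose a set $J$ of $n-1$ rows whose determinant has maximal modulus. By Cramer's rule, every other row is a combination of these with coefficients in $[-1,1]$. Hence
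$$\|a\|\le(2n\varepsilon/\beta)\,\|X_J(a,0)\|.$$

The equation $X_J(a,0)=-X_J(0,1)$ therefore has a solution with $\|a\|\le c\varepsilon/\beta$, and this solution satisfies $X_J(a,1)=0$. The other $m-n+1$ signals do not connect the buses, so $\delta(S)\subseteq J$ for some cut $S$. Now (8) gives $1\le c\varepsilon(1+\varepsilon/\beta)$, and thus $\varepsilon\ge c\sqrt\beta$.

For the upper bound we use an averaging controller of the type in [2], with integral action at every bus. Cover the links by directed cycles, and weight each link by the number of cycles through it. The resulting Laplacian $\mathcal L_D$ has zero row and column sums. Its zero eigenvalue is simple, and its other eigenvalues have positive real parts. Let each bus send $y_i$, where
$$u=F^{-1}y,\qquad y=z-\kappa Wv,\qquad\dot z=-\kappa^2Wv-\mathcal L_Dy.$$

The closed-loop poles are the $2n$ roots of
$$\chi_\kappa(s)=\det\big[(sI_n+\mathcal L_D)F(sC+\mathcal L_R)+\kappa(s+\kappa)W\big].$$
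At $\kappa=0$, two roots are zero and the rest have negative real parts. For $\sigma\ne0$ we have $\kappa(\kappa\sigma I_n+\mathcal L_D)^{-1}\to1_n1_n^T/(n\sigma)$ as $\kappa\to0$. The adjugate of $\mathcal L_R$ is a positive multiple of $1_n1_n^T$. Factoring out $(sI_n+\mathcal L_D)F$ therefore gives
$$\kappa^{-2}\chi_\kappa(\kappa\sigma)\to c\Big[\sigma^2\,1_n^TC1_n+(\sigma+1)\frac{(1_n^Tp)(1_n^Tw)}n\Big],$$
locally uniformly in $\sigma\neq0$. Both roots of the limit have negative real parts. By Rouché's theorem, the closed loop is asymptotically stable for small $\kappa>0$.

With link errors $\xi$, the equilibrium satisfies $\mathcal L_Dy=-\kappa^2Wv+\tilde\xi$, where $\|\tilde\xi\|\le c\|\xi\|$. Summing the entries gives $|w^Tv|\le c\|\xi\|/\kappa^2$. Since the kernel of $\mathcal L_D$ is spanned by $1_n$, we also have $|y_i-y_j|\le c(\kappa^2\|v\|+\|\xi\|)$. By (2), $\|v\|\le c(1+E)$ for admissible loads. For small $\kappa$ it follows that
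$$E\le c\big(\kappa^2+\|\xi\|/\kappa^2\big).$$
Taking $\xi=0$ and using (2) shows that the full scales are bounded. Hence $\|\xi\|\le c\beta$, and the choice $\kappa=\beta^{1/4}$ gives $E\le c\sqrt\beta$. ∎

## V. Examples

*Point-to-point signals.* Each signal crosses exactly two singleton cuts, so $q(\mathcal M)\ge n/2$ on $\mathcal P_{\rm cut}$. If the underlying graph is Hamiltonian, equality is attained by putting $q_e=1/2$ along a Hamiltonian cycle. This gives the total $(\frac32n-1+o(1))\log(1/\varepsilon)$ stated in Section I. On a one-way ring it also shows that $1/\alpha=\frac32-\frac1n$, so the inequality in Corollary 1 is sharp. On a tree with links in both directions, each edge defines a cut, and the coefficient of the total rises to $2n-2$.

*Broadcast on a ring.* Let each bus send one word to both of its neighbours. Every cut is crossed by at least three signals, and every signal crosses exactly three singleton cuts. Hence $q=\frac131_n$ has minimal sum in $\mathcal P_{\rm cut}$. Together with the trees in the proof of Corollary 1, this gives $1/\alpha=\frac43-\frac1n$.

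The test system of [1] is a ring of four buses, each of which sends two variables to its neighbours. With a single signal per bus and relative link error $\beta$, the optimal accuracies are as follows.

| Signal of each bus | Stable linear controllers | All controllers of Definition 1 |
|---|---|---|
| Sent to the next bus | $\Theta(\beta^{1/2})$ | $\beta^{4/5+o(1)}$ |
| Sent to both neighbours | $\Theta(\beta^{1/2})$ | $\beta^{12/13+o(1)}$ |

The last column refers to words of $\log(1/\beta)-O(1)$ bits, as in Remark 3. With equal word lengths, the two variables per bus in [1] can thus be replaced by one word of $(\frac{13}{12}+o(1))\log(1/\varepsilon)$ bits, and the factor $13/12$ cannot be lowered.

## VI. Discussion and Conclusions

We have determined, to leading order, the word lengths needed for voltage regulation and optimal current sharing by controllers that need no initialization and whose messages settle. On every strongly connected network, the voltage objective costs a fractional spanning tree and the price costs a fractional cover of the cuts. These two costs add, whatever the controller. On the sparse networks of Theorem 3, stable linear controllers retain only half of the transmitted digits, while nonlinear controllers retain more than two thirds.

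The controller of Theorem 2 serves to show that the bound is tight. Its price code saves bits only at high accuracy, and it relies on the grid model and synchronous sampling. It remains open whether the same word lengths can be attained without these two assumptions. It is also open how the region changes when the buses measure their line currents, since the pasting argument behind Theorem 1 then no longer applies.
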